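# Low-Rank Spectral Learning with Logarithmic Loss over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza et al. [2015] bounded the error of low-rank spectral learning by the discarded singular values, but only for a squared loss whose weights fade with sequence length. We prove that discarded singular values also control the log loss of a predictor that runs forever. For every stationary system, a filter built on the top $k$ singular vectors of the rescaled system-dynamics matrix has excess log loss per observation at most $(2\sum_{i>k}\sigma_i^2)^{1/2}$, plus terms that can be made arbitrarily small. No spectral gap, mixing condition, or weighting function is needed, and the bound is optimal up to a constant factor for predictors of bounded memory. We also prove a bound that uses only the first discarded singular value, and so applies even when the sum diverges. The filter replaces the linear state update with a convex problem in $k$ variables.

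## 1 INTRODUCTION

Spectral algorithms learn a predictive state representation (PSR) from the singular value decomposition of a matrix of observable statistics [Boots et al., 2010, Hsu et al., 2012]. Their consistency guarantees require the model to have the same rank as the system, which is rarely affordable. Kulesza et al. [2014] showed that a smaller rank can give very poor predictions even when the discarded singular values are tiny.

Kulesza et al. [2015] responded with a guarantee that holds for every system: a weighted squared error on sequence probabilities is at most the sum of the discarded squared singular values. Balle et al. [2019] prove a bound of the same form for weighted automata. However, long sequences barely contribute to these losses, and a small squared error says little about conditional probabilities. In practice a PSR tracks a long stream and is judged on each next prediction. The text experiments of Kulesza et al. [2015] use it in this way, resetting the state every 250 observations, and their theorem does not cover that use.

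In this paper we ask whether discarded singular values control log loss over an unbounded horizon. The difficulty is that a low-rank model makes an error at every update, and later updates may amplify it. We show that the answer is yes after two changes. We scale rows and columns by their own probabilities, so that the singular values $\sigma_i$ become the canonical correlations between past and future. We then apply the low-rank projection to the *logarithms* of the predictions. Up to arbitrarily small terms, the excess loss per observation satisfies

$$\mathcal L\le\Big(2\sum_{i>k}\sigma_i^2\Big)^{1/2}.$$

The constant $\sqrt2$ cannot be lowered below $0.8$ for predictors of bounded memory. With $d$ observations we also obtain $\mathcal L=\tilde O((kd\,\sigma_{k+1}^2)^{1/4})$, however many singular values are discarded.

Several ingredients come from earlier work. Canonical correlations are a classical tool for realizing and reducing linear stochastic systems [Akaike, 1975, Desai and Pal, 1984]. Boyen and Koller [1998] bound the accumulated error of approximate filtering, assuming that the system mixes. Sharan et al. [2018] bound the loss of a Markov predictor by the mutual information between past and future. We use their inequality, but their predictor is a table of size exponential in its order. Closest to our method is the work of Liu and Moitra [2024], who use projection in relative entropy [Csiszár, 1975] to stop errors from compounding when learning exactly low-rank distributions of fixed length. Our update is a clamped form of that projection. Our contribution is the singular value bounds, which hold for systems of arbitrary rank and for a single time-invariant filter.

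Sections 2 and 3 give background and define the filter. Section 4 proves the main bound, and Section 5 proves the bound in terms of $\sigma_{k+1}$. Section 6 gives a log loss guarantee for an ordinary linear PSR in terms of a different spectrum.

## 2 BACKGROUND

A system is a stationary process $(X_i)_{i\in\mathbb Z}$ on a set $\mathcal O$ of $d\ge2$ observations, each of positive probability. We write $\Pr(x)$ for the probability of a finite sequence $x$. The *system-dynamics matrix* has entries $\Pr(ht)$, indexed by tests $t$ and histories $h$, and its rank is the *linear dimension* of the system. Like Kulesza et al. [2015], we assume exact statistics in order to isolate the effect of truncation.

A PSR of rank $k$ has an initial state $b_*\in\mathbb R^k$, update matrices $B_o$, and a normalizer $b_\infty$. It assigns $b_\infty^\top B_{o_n}\cdots B_{o_1}b_*$ to the sequence $o_1\cdots o_n$. We call it *valid* if these numbers are the sequence probabilities of a process.

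### 2.1 Logarithmic Loss

All logarithms are natural. The conditional entropies $H_n=H(X_n\mid X_1\cdots X_{n-1})$ decrease to the entropy rate $H_\infty$, which is the loss of the ideal predictor that knows the system and its infinite past. A predictor outputs a distribution $q_i$ on $\mathcal O$ after seeing $X_1\cdots X_{i-1}$. Its excess loss is

$$\mathcal L_N=\frac1N\sum_{i=1}^N\mathbb E[-\log q_i(X_i)]-H_\infty,\qquad \mathcal L=\limsup_{N\to\infty}\mathcal L_N .$$

Let $I_n$ be the mutual information between $(\dots,X_{-1},X_0)$ and $X_1\cdots X_n$. As in Sharan et al. [2018], the chain rule gives

$$I_n=\sum_{j=1}^n(H_j-H_\infty)\ge n(H_n-H_\infty).\tag{1}$$

## 3 LOW-RANK SPECTRAL FILTERING

Fix a test length $n$, and let $\mathcal T$ be the sequences of length $n$ with positive probability. For functions on $\mathcal T$ write $\langle f,g\rangle=\sum_t\Pr(t)f(t)g(t)$ and $\|f\|^2=\langle f,f\rangle$. Vectors in $\mathbb R^k$ carry the Euclidean norm. From now on $h$ is a random infinite past. Define

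$$m_h(t)=\frac{\Pr(t\mid h)}{\Pr(t)},\qquad C_nf=\mathbb E\big[\langle m_h,f\rangle\,m_h\big].$$

The eigenvalues $\sigma_{n,1}^2\ge\sigma_{n,2}^2\ge\cdots$ of $C_n$, padded with zeros, are the squared singular values of the scaled matrix $\Pr(ht)/\sqrt{\Pr(h)\Pr(t)}$ in the limit of long histories.

Since $\langle f,C_nf\rangle=\mathbb E[\mathbb E[f\mid h]^2]$, these eigenvalues lie in $[0,1]$, and the constant function has eigenvalue one. A function of a short test is also a function of a longer one, so $\sigma_{n,i}$ is nondecreasing in $n$ by the min-max principle. We set

$$\sigma_i=\lim_{n\to\infty}\sigma_{n,i},\qquad \tau^2=\sum_{i>k}\sigma_i^2 .$$

Scaling preserves rank, so $\tau=0$ whenever the linear dimension is at most $k$.

Let $v=(v_1,\dots,v_k)$ be orthonormal leading eigenfunctions of $C_n$, with $v_1\equiv1$. (If $|\mathcal T|<k$, use all of them.) Let $\Pi$ be the orthogonal projection onto their span. Then, for every fixed function $f$,

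$$\mathbb E\|\Pi m_h\|^2\le k,\qquad \mathbb E\|m_h-\Pi m_h\|^2\le\tau^2,\qquad \mathbb E\langle m_h-\Pi m_h,f\rangle^2\le\sigma_{k+1}^2\|f\|^2.\tag{2}$$

### 3.1 The Update

The filter has a floor $\alpha>0$, a ceiling $\beta\ge\alpha$, and a tolerance $\mu>0$. Write $[x]=\min(\beta,\max(\alpha,x))$. A state $b\in\mathbb R^k$ gives test $t$ the weight $\Pr(t)y_b(t)$, where

$$y_b(t)=[\,b\cdot v(t)\,].$$

Let $t^-$ be $t$ without its last observation, and let $r_o(t)=\Pr(ot^-)/\Pr(t^-)$. Stationarity gives $r_o\le1$. Each step of the filter has three parts.

1. **Predict.** Compute $z_o=\sum_{t:\,t_1=o}\Pr(t)y_b(t)$ and $Z=\sum_oz_o$, and output $q(o)=z_o/Z$.
2. **Condition.** On observing $o$, form $u(t)=y_b(ot^-)\,r_o(t)/z_o$, with $u(t)=0$ when $r_o(t)=0$.
3. **Project.** Move to a state $b'$ such that

$$\big\|\langle v,\ \log y_{b'}-\log[u]\rangle+\mu b'\big\|\le\mu .\tag{3}$$

The initial state is obtained by applying the third part to $u\equiv1$. We also allow the numbers $z_o$ to be overestimated, provided that $Z\le\langle y_b,1\rangle+\mu$. In every case, summing over the last observation of $t$ shows that $\langle u,1\rangle\le1$.

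Because $\log[x]$ is continuous and nondecreasing, the vector in Equation (3) is the gradient of a strongly convex function of $b'$. A solution therefore always exists.

If we dropped the clamping and the logarithms and set $\mu=0$, we would get $b'=\langle v,u\rangle=B_ob/z_o$, with $B_o=\sum_t\Pr(t)r_o(t)v(t)v(ot^-)^\top$. This is a linear spectral update, which compresses the shift onto the leading singular space. The logarithms ensure that the quantity preserved by the projection is the one that log loss measures.

## 4 ANALYSIS

**Theorem 1.** *Suppose $\tau<\infty$, and let $\kappa=k+\tau^2$. For every horizon $N$, the filter satisfies*

$$\mathcal L_N\le \mathbb E\langle(\alpha-m_h)_+,1\rangle+\frac{\tau^2}{2\alpha}+\delta,\qquad \delta=2\mu k+\sqrt{\frac\kappa\beta}+\Big(\frac1n+\frac1N\Big)\log\kappa .$$

*The first term is at most $\alpha$. In particular, if $\tau>0$ and $\alpha=\tau/\sqrt2$, then*

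$$\mathcal L_N\le\Big(2\sum_{i>k}\sigma_i^2\Big)^{1/2}+\delta .$$

In the long run, $\delta$ can be made as small as we like without changing $k$. When $\tau=0$, the floor can be made arbitrarily small too. The bound does not involve the alphabet size, a mixing time, or the smallest retained singular value. It also improves as the tests grow longer, in agreement with the advice of Kulesza et al. [2015].

The square root comes from futures that are nearly impossible after some histories. If $\Pr(t\mid h)\ge c\Pr(t)$ always holds, then choosing $\alpha=c$ gives the faster rate $\frac1{2c}\sum_{i>k}\sigma_i^2+\delta$.

The proof scores the filter's forecast of the next $n$ observations. The following lemma bounds how much of that score one projection can lose. We use the convention $0\log0=0$.

**Lemma 1.** *Let $m,u\ge0$ satisfy $\langle m,1\rangle=1$ and $\langle u,1\rangle\le1$, with $u>0$ wherever $m>0$. Let $b'$ satisfy Equation (3). Put $y=y_{b'}$ and $f=\log y-\log[u]$, and let $0<Z\le\langle y,1\rangle+\mu$. Then*

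$$\begin{aligned}\langle m,\log u\rangle-\langle m,\log(y/Z)\rangle\le{}&\langle(\alpha-m)_+,1\rangle+\langle m,\log_+(u/\beta)\rangle\\&-\langle m-\Pi m,f\rangle-\frac\alpha2\|f\|^2+\mu+\frac\mu4(1+\|\Pi m\|)^2 .\end{aligned}$$

*Proof.* Let $s=\langle v,m\rangle$, so that $\Pi m=s\cdot v$. Let $e=\langle v,f\rangle+\mu b'$, so that $\|e\|\le\mu$. Completing the square gives

$$\langle\Pi m-b'\cdot v,f\rangle=(s-b')\cdot(e-\mu s)+\mu\|s-b'\|^2\ge-\frac{\|e-\mu s\|^2}{4\mu}\ge-\frac\mu4(1+\|\Pi m\|)^2.\tag{4}$$

Where $b'\cdot v<\alpha$ we have $y=\alpha$ and $f\le0$. Where $b'\cdot v>\beta$ we have $y=\beta$ and $f\ge0$. Hence $(b'\cdot v)f\ge yf$ everywhere.

By Taylor's theorem, $[u]=ye^{-f}=y-yf+\frac12\zeta f^2$ for some $\zeta$ between $y$ and $[u]$. Both are at least $\alpha$, so

$$(b'\cdot v)f\ge y-[u]+\frac\alpha2f^2.\tag{5}$$

We also have $\log Z\le Z-1\le\langle y-u,1\rangle+\mu$. Together with Equations (4) and (5), this yields

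$$\begin{aligned}\langle m,\log(y/Z)\rangle\ge{}&\langle m,\log[u]\rangle-\langle[u]-u,1\rangle\\&+\langle m-\Pi m,f\rangle+\frac\alpha2\|f\|^2-\mu-\frac\mu4(1+\|\Pi m\|)^2 .\end{aligned}$$

It remains to check that, pointwise,

$$m\log(u/[u])+[u]-u\le(\alpha-m)_++m\log_+(u/\beta).$$

This is immediate when $u\ge\alpha$. When $u<\alpha$, the inequality $\log x\le x-1$ bounds the left side by $(\alpha-m)(1-u/\alpha)\le(\alpha-m)_+$. □

*Proof of Theorem 1.* Let $u_i$, $y_i$ and $Z_i$ be the quantities computed after observing $X_1\cdots X_i$, with $u_0\equiv1$. Let $W_i=X_{i+1}\cdots X_{i+n}$ be the test that occurs next. Define the scores before and after projection by

$$\Phi_i=\mathbb E\log u_i(W_i),\qquad \Psi_i=\mathbb E\log\big(y_i(W_i)/Z_i\big).$$

Since $X_iW_i^-=W_{i-1}$, the conditioning step gives

$$u_i(W_i)=\frac{y_{i-1}(W_{i-1})}{Z_{i-1}}\cdot\frac1{q_i(X_i)}\cdot\frac{\Pr(W_{i-1})}{\Pr(W_i^-)} .$$

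By stationarity, the last factor has expected logarithm $-H_n$. Therefore

$$\mathbb E[-\log q_i(X_i)]-H_n=\Phi_i-\Psi_{i-1}.\tag{6}$$

Given the infinite past $h$ up to time $i$, the functions $u_i$ and $y_i$ are fixed, and $W_i$ has distribution $\Pr(t)m_h(t)$. Because $\langle u_N,1\rangle\le1$, Gibbs' inequality gives $\Phi_N\le\mathbb E\langle m_h,\log m_h\rangle=I_n$. Also $\Phi_0=0$. Summing Equation (6) and using Equation (1), we obtain

$$\mathcal L_N\le\Big(\frac1n+\frac1N\Big)I_n+\frac1N\sum_{i=0}^{N-1}(\Phi_i-\Psi_i).\tag{7}$$

This inequality holds for every system, whether or not $\tau$ is finite.

Jensen's inequality gives $I_n\le\log\mathbb E\|m_h\|^2\le\log\kappa$. To bound $\Phi_i-\Psi_i$, apply Lemma 1 with $m=m_h$ and take expectations using Equation (2). First,

$$\mathbb E\Big[-\langle m_h-\Pi m_h,f\rangle-\frac\alpha2\|f\|^2\Big]\le\frac{\mathbb E\|m_h-\Pi m_h\|^2}{2\alpha}\le\frac{\tau^2}{2\alpha}.$$

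Second, $(\log_+x)^2\le x$, so Cauchy–Schwarz gives $\mathbb E\langle m_h,\log_+(u_i/\beta)\rangle\le\sqrt{\kappa/\beta}$. Finally, the terms involving $\mu$ have expectation at most $\mu+\mu(1+k)/2\le2\mu k$. Substituting into Equation (7) proves the theorem. □

### 4.1 Finitely Many Tests and States

The filter as written sums over as many as $d^n$ tests, and a real-valued state could conceal unlimited memory. Neither feature is needed.

**Proposition 1.** *Let $\alpha,\mu\le1\le\beta$. The filter has an implementation whose state occupies $O(k\log\frac{2k\beta}{\alpha\mu})$ bits. Its number of parameters and its number of operations per step are polynomial in $k,d,\beta,1/\alpha,1/\mu$, independently of $n$ and $N$.*

*Proof.* Let $w(t)=k/\|v(t)\|^2$. Draw $J$ tests independently with probabilities $\Pr(t)/w(t)$, once and for all. Estimate each sum $\sum_t\Pr(t)g(t)$ by the sample mean of $wg$. Since $v_1\equiv1$, we have $w\le k$ and $w\|v\|\le k$. For each sampled test we store $t_1$, $v(t)$, and the values $v(ot^-)$ and $r_o(t)$ for all $o$.

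To obtain $z_o$, add $\mu/(4d)$ to its estimate and round up to a multiple of $\mu/(4d)$. These are permitted overestimates if each estimate is accurate to $\mu/(4d)$.

The sampled version of the vector in Equation (3) is the gradient of a $\mu$-strongly convex function, and it is $(k/\alpha+\mu)$-Lipschitz. Gradient descent therefore reduces its norm to $\mu/4$ in polynomially many steps. The resulting point has norm at most $1+k\log(\beta/\alpha)/\mu$. Round it toward zero on a grid of spacing $\mu/(4\sqrt k(k/\alpha+\mu))$, which leaves a sampled gradient of norm at most $\mu/2$. A grid point in this ball takes the stated number of bits.

It suffices that all estimates of $z_o$ be accurate to $\mu/(4d)$ and all sampled gradients be accurate to $\mu/2$. The summands are bounded by $k\beta$ and $k\log(\beta/\alpha)$, respectively. Apply Hoeffding's inequality with a union bound over the grid points $b$ and $b'$, the observation $o$, the rounded value $z_o\le\beta+\mu$, and the $k$ coordinates. For polynomial $J$, all estimates are accurate simultaneously with probability at least $1/2$. Fix such a sample. □

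### 4.2 Tightness

By Proposition 1, the memory needed to approach $\sqrt2\,\tau$ depends only on $k$, $\tau$ and the desired accuracy. We now show that no fixed amount of memory does substantially better.

Let $\mathcal A$ be the set of one-dimensional subspaces of $\mathbb F_5^\ell$. There are $R=(5^\ell-1)/4$ of them, and each is orthogonal to $D=(5^{\ell-1}-1)/4$ members of $\mathcal A$. Let $Q$ be the symmetric transition matrix that moves to a uniformly random orthogonal subspace. All pairs of distinct subspaces have the same number of common neighbors, so $Q^2$ is a combination of the identity and the all-ones matrix. Thus the $R-1$ nontrivial singular values of $Q$ share one value $\omega$. From $\|Q\|_F^2=R/D$ we get $(R-1)\omega^2=R/D-1$. As $\ell\to\infty$, we have $R/D\to5$ and $\omega\to0$.

Fix $k\ge2$ and $p\in(0,1)$, and consider a Markov chain on pairs $(j,a)\in\{1,\dots,k\}\times\mathcal A$. With probability $1-p$ it keeps $j$ and draws $a'$ uniformly. With probability $p$ it draws $j'$ uniformly and draws $a'$ from $Q(a,\cdot)$.

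The uniform distribution is stationary. By the Markov property, the nonzero $\sigma_i$ are the nonzero singular values of the transition matrix. These are $1$, then $1-p$ with multiplicity $k-1$, and $p\omega$ with multiplicity $R-1$. For large $\ell$, therefore, $\tau=p\sqrt{R/D-1}\to2p$. The entropy rate satisfies

$$H_\infty\le H(j'\mid j)+\log R-p(1-1/k)\log(R/D).$$

Now let $S$ be any function of the past with at most $K$ values. Given $(j,j')$, the variable $a$ is uniform, and $a'$ is drawn from a mixture of $Q(a,\cdot)$ and the uniform distribution. So $S$ and $a'$ have at most $K$ nontrivial canonical correlations, each at most $\omega$. Mutual information is at most the $\chi^2$ divergence from independence, which is the sum of their squares. Since $j'$ is independent of the past given $j$,

$$H(j',a'\mid S)\ge H(j'\mid j)+H(a'\mid S,j,j')\ge H(j'\mid j)+\log R-K\omega^2.$$

Any prediction based on $S$ thus has excess loss at least $p(1-1/k)\log(R/D)-K\omega^2$. The ratio of this quantity to $\tau$ tends to $(1-1/k)(\log5)/2$, and $(\log5)/2>0.8$.

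The same limit applies to valid PSRs of rank $K$. Their next-observation distributions span a space of dimension at most $K$. Choose a basis of maximum volume from the closure of this set of distributions, so that all coefficients lie in $[-1,1]$, and let $\bar q$ be the average of the basis. Partition the coefficients into cells of side $\eta/K$. If $q$ and $\tilde q$ share a cell, then $q\le\tilde q+\eta\bar q$. Predicting $(\tilde q+\eta\bar q)/(1+\eta)$, with one representative $\tilde q$ per cell, adds at most $\eta$ to the loss and uses at most $(2K/\eta+1)^K$ values. Taking $\eta$ small and then $\ell$ large proves the following claim.

**Claim 1.** *For every $k\ge2$, $K\ge1$ and $p\in(0,1)$, there are systems with $\tau$ arbitrarily close to $2p$ on which every predictor with $K$ memory states, and every valid PSR of rank $K$, has $\mathcal L\ge0.8\,(1-1/k)\,\tau$.*

## 5 THE FIRST DISCARDED SINGULAR VALUE

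Many weak dependencies can make $\tau$ large although every discarded singular value is small. For example, interleaving independent copies of a weakly dependent binary Markov chain leaves $\sigma_2$ unchanged, while $\tau$ grows without bound with the number of copies. The filter still succeeds in this situation.

**Theorem 2.** *For any system, let $\varepsilon\in(0,1/2]$ satisfy $\varepsilon^4\ge kd\,\sigma_{k+1}^2$, and put $\Lambda=\log(kd/\varepsilon)$. With $n=\lceil1/\varepsilon\rceil$, $\alpha=\varepsilon$, $\beta=k/\varepsilon^2$ and $\mu=\varepsilon/k$, the filter satisfies*

$$\mathcal L_N\le52\,\varepsilon\Lambda+17\Lambda/N\qquad\text{for every }N.$$

Here the infinite scaled matrix need not be compact, and the past and future may share infinite information. By Proposition 1, the filter has size polynomial in $k$, $d$ and $1/\varepsilon$. Some dependence on $d$ is unavoidable with bounded memory, since $\sigma_{k+1}\to0$ in the example of Section 4.2.

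For a general matrix, a residual that is small in operator norm can be large in total variation, by a factor that grows with the dimensions. The next lemma shows that the shift structure of a system limits this factor to one that is linear in the test length.

**Lemma 2.** $\ \mathbb E\langle|m_h-\Pi m_h|,1\rangle\le4n\sqrt{kd}\,\sigma_{k+1}$.

*Proof.* Write $\sigma=\sigma_{k+1}$ and $\Pi m_h=s(h)\cdot v$. For $|x|\le n$, let $V(x)=\sum_t\Pr(t)v(t)$, where the sum is over tests beginning with $x$. Summing over the same tests, define

$$\rho(h,x)=\sum_t\Pr(t)(m_h-\Pi m_h)(t)=\Pr(x\mid h)-s(h)\cdot V(x).$$

Let $\Delta_j=\mathbb E\sum_{|x|=j}|\rho(h,x)|$. We must bound $\Delta_n$, and $\Delta_0=0$ because $v_1\equiv1$.

Fix $j<n$. For $|x|=j$, the identity $\Pr(ox\mid h)=\Pr(o\mid h)\Pr(x\mid ho)$ gives

$$D_o(h,x):=\rho(h,ox)-\Pr(o\mid h)\rho(ho,x)=\Pr(o\mid h)\,s(ho)\cdot V(x)-s(h)\cdot V(ox).$$

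By stationarity,

$$\Delta_{j+1}\le\Delta_j+\sum_o\mathbb E\sum_{|x|=j}|D_o(h,x)|.\tag{8}$$

Only sequences with $\Pr(x)>0$ contribute.

Fix $o$. The second expression for $D_o$ shows that $D_o(h,\cdot)$ lies in a space of dimension at most $2k$ that does not depend on $h$. Let $\nu(x)=\Pr(x)+\Pr(ox)/\Pr(o)$, which has total mass two. Divide the functions in that space by $\nu$, and collect an $L^2(\nu)$-orthonormal basis of the resulting space in a vector $\phi(x)$. Cauchy–Schwarz and Parseval's identity give

$$\sum_x|D_o(h,x)|\le\sqrt2\,\Big\|\sum_xD_o(h,x)\phi(x)\Big\|.\tag{9}$$

Each coordinate of $\phi$ satisfies $\sum_x\Pr(ox)\phi_l(x)^2\le\Pr(o)$ and $\sum_x\Pr(x)\phi_l(x)^2\le1$. Applying the last part of Equation (2) to the functions $\mathbb I(t_1=o)\phi_l(t_2\cdots t_{j+1})$ gives

$$\mathbb E\Big\|\sum_x\rho(h,ox)\phi(x)\Big\|\le\sigma\sqrt{2k\Pr(o)}.$$

Applying it to the functions $\phi_l(t_1\cdots t_j)$, with stationarity and Cauchy–Schwarz, gives

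$$\mathbb E\Big[\Pr(o\mid h)\Big\|\sum_x\rho(ho,x)\phi(x)\Big\|\Big]=\mathbb E\Big[\mathbb I(h\text{ ends in }o)\Big\|\sum_x\rho(h,x)\phi(x)\Big\|\Big]\le\sigma\sqrt{2k\Pr(o)}.$$

By the first expression for $D_o$, the left side of Equation (9) therefore has expectation at most $4\sigma\sqrt{k\Pr(o)}$. Since $\sum_o\sqrt{\Pr(o)}\le\sqrt d$, Equation (8) gives $\Delta_{j+1}\le\Delta_j+4\sigma\sqrt{kd}$. □

*Proof of Theorem 2.* We have $n\le3/(2\varepsilon)$, so Lemma 2 gives $\Delta_n\le6\varepsilon$. We use two estimates for rare events.

First, let $g\ge0$ be a function on $\mathcal T$, determined by the past, with $\langle g,1\rangle\le1$. Let $W$ be the next test. Markov's inequality gives $\|\mathbb I(g>\beta)\|^2\le1/\beta$, so

$$\Pr(g(W)>\beta)=\mathbb E\langle m_h,\mathbb I(g>\beta)\rangle\le\Delta_n+\sqrt{k/\beta}\le7\varepsilon.\tag{10}$$

Second, if $Y$ takes at most $J$ values and $E$ is any event, then $\log(1/x)\le\log(J/\varepsilon)+\varepsilon/(Jx)$ implies

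$$\mathbb E\big[\mathbb I(E)\log(1/\Pr(Y))\big]\le\Pr(E)\log(J/\varepsilon)+\varepsilon.\tag{11}$$

Apply these with $g=m_h$ and $Y=W$. Since $m_h(W)\le1/\Pr(W)$ and $\Lambda\ge\log4$,

$$I_n=\mathbb E\log m_h(W)\le\log\beta+7\varepsilon\log(d^n/\varepsilon)+\varepsilon\le17\Lambda.$$

Next we bound the terms of Lemma 1. The floor contributes at most $\varepsilon$, and the terms involving $\mu$ contribute at most $2\varepsilon$. Since $|f|\le\log(\beta/\alpha)\le3\Lambda$, the residual $m_h-\Pi m_h$ contributes at most $3\Lambda\Delta_n\le18\varepsilon\Lambda$.

The ceiling contributes nothing when $i=0$. For $i\ge1$, the inequalities $r_o\le1$ and $z_o\ge\alpha\Pr(o)$ give $u_i/\beta\le1/(\alpha\Pr(X_i))$. Equations (10) and (11), with $g=u_i$ and $Y=X_i$, then give

$$\mathbb E\log_+(u_i(W_i)/\beta)\le7\varepsilon\big(\log(1/\varepsilon)+\log(d/\varepsilon)\big)+\varepsilon\le14\varepsilon\Lambda+\varepsilon.$$

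Thus $\Phi_i-\Psi_i\le32\varepsilon\Lambda+4\varepsilon\le35\varepsilon\Lambda$, and Equation (7) completes the proof. □

## 6 LINEAR UPDATES

The preceding results use a nonlinear update. We can keep the update linear if we instead truncate the matrix with entries $\sqrt{\Pr(ht)}$. Yang et al. [2024] and Sundar and Elliott [2026] study such truncations and bound the decay rate of the fidelity. Those bounds do not control log loss, since a model with high fidelity can assign probability zero to a possible sequence.

Let $\psi_h=\sqrt{m_h}$, a unit vector. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $f\mapsto\mathbb E[\langle\psi_h,f\rangle\psi_h]$. Let $P$ project onto its $k$ leading eigenfunctions, and identify their span with $\mathbb R^k$. Define

$$(A_of)(t)=\sqrt{r_o(t)}\,f(ot^-),\qquad G_o=PA_oP.$$

Then $\sum_o\|A_of\|^2=\|f\|^2$, so $\sum_oG_o^\top G_o\preceq I$.

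We use a PSR whose state is a symmetric $k\times k$ matrix, as in a hidden quantum Markov model [Monras et al., 2010]. It starts at $I/k$, is normalized by the trace, and has the linear updates

$$B_o(S)=(1-\varepsilon)G_oSG_o^\top+\frac1{dk}\Big(\operatorname{tr}S-(1-\varepsilon)\sum_{o'}\operatorname{tr}(G_{o'}SG_{o'}^\top)\Big)I.$$

For $S\succeq0$, the quantity in large parentheses is at least $\varepsilon\operatorname{tr}S$. Also $\sum_o\operatorname{tr}B_o(S)=\operatorname{tr}S$. So this is a valid PSR of rank at most $k(k+1)/2$.

**Theorem 3.** *Let $\gamma=\sqrt{H_n-H_\infty}$, and let $\varepsilon\in(0,1/2]$ satisfy $\varepsilon\ge\sum_{i>k}\lambda_i+\gamma+\gamma^2/2$. Then this PSR has $\mathcal L\le2\varepsilon+8\varepsilon\log(4kd/\varepsilon)$.*

Here $\gamma\to0$ as the tests grow. Unlike $\tau$, however, the tail $\sum_{i>k}\lambda_i$ need not vanish for systems of linear dimension $k$.

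*Proof.* Let $h_i$ be the past up to time $i$. Put $\psi_i=\psi_{h_i}$, $p_i=\Pr(X_i\mid h_{i-1})$ and $\lambda=\sum_{j>k}\lambda_j$. The function $\chi_i=A_{X_i}\psi_{i-1}/\sqrt{p_i}$ satisfies $\chi_i(t)^2=\Pr(t^-\mid h_i)/\Pr(t^-)$. Squared Hellinger distance is at most relative entropy, so $\mathbb E\|\chi_i-\psi_i\|^2\le\gamma^2$.

For the analysis only, define $w_0=P\psi_0$ and $\tilde w_i=G_{X_i}w_{i-1}/\sqrt{p_i}$. Call step $i$ a *reset* if $\|\tilde w_i-\psi_i\|>1/2$. Set $w_i=P\psi_i$ at a reset, and $w_i=\tilde w_i$ otherwise. Then $a_i=\mathbb E\|w_i-\psi_i\|^2$ is at most one.

The vector $e_i=A_{X_i}(w_{i-1}-\psi_{i-1})/\sqrt{p_i}$ has $\mathbb E\|e_i\|^2\le a_{i-1}$. The orthogonal decomposition $\tilde w_i-\psi_i=P(e_i+\chi_i-\psi_i)-(I-P)\psi_i$ therefore gives

$$\mathbb E\|\tilde w_i-\psi_i\|^2\le(\sqrt{a_{i-1}}+\gamma)^2+\lambda\le a_{i-1}+2\gamma+\gamma^2+\lambda.$$

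A reset replaces a squared error above $1/4$ by $\|(I-P)\psi_i\|^2$, whose unconditional expectation is $\lambda$. Hence $a_i\le a_{i-1}+2\varepsilon-\frac14\Pr(\text{reset at }i)$. The expected number of resets in $N$ steps is thus at most $8\varepsilon N+4$.

Let $S_i$ be the unnormalized state of the PSR. Set $c_0=1/k$. Set $c_i=\varepsilon c_{i-1}/(4kd)$ at a reset, and $c_i=(1-\varepsilon)p_ic_{i-1}$ otherwise. By induction,

$$S_i\succeq c_iw_iw_i^\top\qquad\text{and}\qquad\operatorname{tr}S_i\ge c_i/4.$$

At a reset this follows from the second term of $B_o$, which gives $S_i\succeq c_iI$, and from $\|w_i\|\le1$. At other steps it follows from the first term and from $\|w_i\|\ge1/2$.

The total loss is $-\log\operatorname{tr}S_N\le\log(4/c_N)$. Using $p_i\le1$, $\mathbb E[-\log p_i]=H_\infty$ and $-\log(1-\varepsilon)\le2\varepsilon$, its expectation is at most

$$\log(4k)+N(H_\infty+2\varepsilon)+(8\varepsilon N+4)\log(4kd/\varepsilon).$$

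Dividing by $N$ and letting $N\to\infty$ proves the theorem. □

## 7 CONCLUSION

We proved that the discarded singular values of the scaled system-dynamics matrix control the log loss of a $k$-dimensional filter on every stationary system, with no discounting of late predictions. The dependence on their sum of squares is optimal up to a constant for predictors of bounded memory. The first discarded value alone also suffices, at a polynomial cost in the rank and the alphabet size.

Our results assume exact statistics and exact singular vectors, and Theorems 1 and 2 do not cover the unmodified linear update. We also leave open whether the dependence on $\sqrt{\sigma_{k+1}}$ in Theorem 2 can be improved to $\sigma_{k+1}$.
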